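# Sharp worst-case conditioning of piecewise linear PDDSparse for uniformly elliptic operators in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

PDDSparse reduces an elliptic boundary value problem to a linear system $G\vec u=\vec b$ for $N$ values on the subdomain interfaces. Bernal and Morón-Vidal bounded the condition number $\kappa_\infty(G)$ by $O(N)$. We determine how far this can be improved for planar operators $\sum A_{ij}\partial_i\partial_j$ with ellipticity ratio at most $K>1$. Consider the noise-free matrix of a Dirichlet problem on $m\times m$ square subdomains, with piecewise linear interpolation on $n$ knots per interface, so that $N\asymp m^2n$. For large $n$, the supremum of $\kappa_\infty(G)$ over these operators has exact order
$$m^2n^{\gamma},\qquad \gamma=\frac{K-1}{K+1}.$$
The extremal operators are smooth and depend on $n$. A fixed operator, smooth away from the interface crossings, attains the same exponent along a sequence of meshes. For the extremal operators we also prove $\kappa_2(G)\gtrsim m^2n^{2\gamma}$, a max-norm trade-off between the degree and the rank of the Neumann-Arnoldi preconditioner, and the lower bound $\kappa_\infty\gtrsim n^\gamma/\log N$ for sinc interpolation.

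**Keywords:** Domain decomposition, Feynman-Kac formula, condition number, lower bound, nondivergence form operator, M-matrix.

**MSC classifications:** 65F35, 65F08, 65N55, 65N75, 35J15, 60J60

## 1 Introduction

Probabilistic domain decomposition [1] computes the solution of an elliptic boundary value problem (BVP) on the subdomain interfaces by simulating diffusions. The subdomain problems can then be solved independently. In the PDDSparse algorithm of Bernal, Morón-Vidal and Acebrón [4], a trajectory is followed only until it leaves a small patch, where the unknown solution is interpolated. Simulation becomes local, at the cost of a sparse unsymmetric system $G\vec u=\vec b$ of order $N$. The conditioning of $G$ controls how much the sampling errors can be amplified.

Bernal and Morón-Vidal [3] analysed this system. They use a heuristic which makes $G$ an M-matrix, and they neglect interpolation errors. For a general elliptic operator they bound $\|G^{-1}\|_\infty$ by a ratio of mean exit times. For the Laplacian on $m\times m$ subdomains with $n$ knots per interface, this gives $\kappa_\infty(G)=O(m^2n)=O(N)$. They observe, without an explanation, that $\kappa_2(G)\approx\kappa_\infty(G)$ in experiments. They also precondition $G$ by a Neumann polynomial with a low-rank correction borrowed from [15]. We know of no published lower bound for these condition numbers, and of no published improvement of the upper bounds.

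We find the exact worst case of $\kappa_\infty(G)$ over the class $\mathcal E_K$ of planar operators $\sum A_{ij}\partial_i\partial_j$ with ellipticity ratio at most $K>1$. We consider the noise-free matrix with Dirichlet boundary conditions. Except in Section 6 we use piecewise linear interpolation, for which the M-matrix structure assumed in [3] holds exactly. Theorem 7 states that, for all $m\ge2$ and all large $n$,
$$\sup_{\mathcal L\in\mathcal E_K}\kappa_\infty(G)\asymp m^2n^{\gamma},\qquad\gamma=\frac{K-1}{K+1},$$
with constants depending only on $K$. Thus the $O(N)$ bound improves by the factor $n^{2/(K+1)}$, with no regularity assumption on the coefficients, and by no more.

The loss comes from the crossings of the interfaces, near which knots lie close to the boundaries of their own patches. The matrix $G$ describes a Markov chain on the knots, and there its steps are short. The chain can leave a crossing in two ways. It can diffuse out to the subdomain scale, or it can descend to the mesh scale and land on the crossing knot, whose patch is large. Our operators obstruct both routes, since they attract trajectories from afar and repel them at short range. Balancing the two escape times gives the exponent $\gamma$.

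The extremal operators are smooth but depend on $n$. A single operator, discontinuous only at the crossings, attains the exponent $\gamma$ along a sequence of meshes (Corollary 8). Hence no bound $O(N^{1-\varepsilon})$ under mesh refinement holds for all uniformly elliptic operators. The extremal operators also limit the other results of [3]:

- The ratio $\kappa_2/\kappa_\infty$ is at least of order $n^\gamma$ (Theorem 9).
- A Neumann-Arnoldi preconditioner of degree $t$ and rank $k<(m-1)^2$ is an approximate inverse in the max norm only if $(t+1)(k+1)\gtrsim m^2n^\gamma$ (Theorem 10).
- With the sinc cardinal functions of [3], the matrix is singular or $\kappa_\infty\gtrsim n^\gamma/\log N$ (Theorem 11).

Lower bounds for deterministic substructuring are due to Brenner [6] and Brenner and Sung [7]. They concern symmetric finite element problems and use energy methods, which are unavailable here. Counting the steps of a Monte Carlo walk with potential functions is familiar from the walk on spheres [5]. Our examples are assembled from the radial operators of Gilbarg and Serrin [9], and our barriers from radial solutions for Pucci's extremal operators [12].

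The closest PDE result is the sharp $L^p$ maximum principle, valid in the plane for $p>2K/(K+1)$ [2]; see [8] for higher dimensions. At distance $r\ge1/n$ from a crossing the chain takes about $r^{-2}$ steps per unit time, so that principle points to the exponent $1-1/K$. The true exponent is smaller because of the escape through the crossing knot.

Section 2 defines the matrix and its Markov chain. Section 3 constructs the operators, and Section 4 proves the condition number bounds. Sections 5 and 6 treat preconditioning and sinc interpolation, and Section 7 concludes.

## 2 The PDDSparse matrix

### 2.1 Operators and trajectories

Fix $K>1$ and put
$$\alpha=1-\frac1K,\qquad\beta=K-1,\qquad\gamma=\frac{K-1}{K+1},\qquad\text{so that}\quad\frac1\alpha+\frac1\beta=\frac1\gamma .$$
The letters $c,C$ denote positive constants that depend only on $K$, as do the constants implicit in $\asymp$ and $O(\cdot)$. We fix a smooth nonincreasing function $\eta$ with $\eta=1$ on $(-\infty,1]$ and $\eta=0$ on $[2,\infty)$.

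Let $\mathcal E_K$ be the class of operators $\mathcal L=\sum A_{ij}(x)\partial_i\partial_j$ on $\mathbb R^2$, where $A$ is Borel and symmetric, with eigenvalues
$$K^{-1}\le\lambda_1\le\lambda_2\le K,\qquad\lambda_2\le K\lambda_1 .$$
The first condition is only a normalisation. Multiplying $\mathcal L$ by a positive function changes the speed of the trajectories but not their exit points.

In the plane, the martingale problem is well posed for bounded measurable uniformly elliptic coefficients ([11]; [13, Exercise 7.3.4]). So $\mathcal L$ generates a continuous strong Markov process $X_t$.

We use Dynkin's formula in the following form. Suppose that, near each point of a compact set, $F$ is the minimum of finitely many $C^2$ functions $F_i$ with $\mathcal LF_i\le g$, where $g$ is bounded. If $\sigma\le\sigma'$ are stopping times and $X$ stays in that set up to time $\sigma'$, then
$$\mathbb E_xF(X_{\sigma'})\le\mathbb E_xF(X_\sigma)+\mathbb E_x\int_\sigma^{\sigma'}g(X_t)\,dt.\tag{1}$$
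This follows by localising and applying Itô's formula to an $F_i$ that attains the minimum at the current point. Since $\mathcal L|\cdot-x|^2=2\operatorname{tr}A$, we also have
$$\mathbb E_x|X_\sigma-x|^2\asymp\mathbb E_x\sigma .\tag{2}$$

### 2.2 Discretisation

We take the subdomain side as the unit of length. Let $\Omega=(0,m)^2$ and $h=1/n$. Throughout, $m\ge2$ and $n\ge n_0(K)$ are integers, with $n_0(K)$ sufficiently large. Set
$$T=n^\gamma,\qquad R=n^{-K/(K+1)},\qquad\text{so that}\quad(R/h)^\beta=R^{-\alpha}=T.\tag{3}$$

The grid is $\Gamma=(\mathbb Z\times\mathbb R)\cup(\mathbb R\times\mathbb Z)$, and the *knots* are the points of $\Gamma\cap h\mathbb Z^2$. Knots in $\mathbb Z^2$ are *crossings*, and the others are *mid knots*. We write $\Omega_h$ for the set of knots in $\Omega$, and
$$r(x)=\operatorname{dist}(x,\mathbb Z^2).$$
As in [3], the *patch* $\Pi(x)$ of a knot $x$ is the interior of the union of the closed grid squares containing $x$. It is a $1\times2$ rectangle for a mid knot and a $2\times2$ square for a crossing. The exit time from the patch under consideration is denoted by $\tau$.

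**Lemma 1** *Let $\Pi$ be the patch of a mid knot, $y\in\overline\Pi$ and $s>0$.*

*i) For every crossing $o$, $\ \mathbb P_y[\max_{t\le\tau}|X_t-o|\ge s]\le3K|y-o|/s$.*

*ii) $\ \mathbb E_y\int_0^\tau\mathbf 1_{\{r(X_t)\le s\}}dt\le Cs^2\,\mathbb P_y[\min_{t\le\tau}r(X_t)\le s]$.*

*Proof.* For i) we may assume $|y-o|<s$. The set $\Pi$ is open and convex and does not contain $o$. So $\xi(x)=(x-o)\cdot e$ is positive on $\Pi$ for some unit vector $e$. The function $F=|x-o|^2+2K\xi(s-\xi)$ satisfies $\mathcal LF\le4\lambda_2-4K\lambda_1\le0$. On $\overline\Pi\cap\{|x-o|\le s\}$ we have $|x-o|^2\le F\le3Ks|x-o|$. Now apply (1).

For ii), start within distance $s$ of a crossing, and stop at time $\tau$ or on reaching distance $6Ks$ from it. This takes mean time at most $Cs^2$ by (2). By i), the trajectory leaves $\Pi$ first with probability at least $1/2$. Summing over successive returns to $\{r\le s\}$ gives ii). □

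### 2.3 The linear system and its Markov chain

For a function $v$ on the knots, let $\mathcal Iv$ be its piecewise linear interpolant on $\Gamma$. The formula
$$Pv(x)=\mathbb E_x[\mathcal Iv(X_\tau)]$$
defines a stochastic matrix $P$ on the knots of the whole plane. The PDDSparse matrix [3, (11) and (16)], with hat functions as cardinal functions, is
$$G=\begin{bmatrix}G^*&-B\\0&I\end{bmatrix},\qquad G^*=I-P|_{\Omega_h\times\Omega_h}.$$
The last block corresponds to the knots where interior grid lines meet $\partial\Omega$. About $B$ we need only that $0\le B_{xy}\le P_{xy}$. The order of $G$ is $N\asymp m^2n$.

Let $Z_j$ be the Markov chain with transition matrix $P$, and let $\zeta$ be its exit time from $\Omega$. Note that $Z_\zeta\in\partial\Omega$. The mean square step of the chain is
$$q(x)=\sum_yP_{xy}|y-x|^2 .$$

**Lemma 2** *The matrix $P$ preserves affine functions. One has $q(x)\asymp\mathbb E_x\tau$ and $h^2\le q\le2$, and $q\ge1$ at crossings. The inverse $\mathcal G=(G^*)^{-1}$ exists and is given by $\mathcal Gw(x)=\mathbb E_x\sum_{j<\zeta}w(Z_j)$. Moreover,*
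$$\operatorname{dist}(x,\partial\Omega)^2\le\mathcal Gq(x)\le2m^2,\tag{4}$$
$$\kappa_\infty(G)\asymp\|G^{-1}\|_\infty\asymp\max_{x\in\Omega_h}\mathbb E_x\zeta .\tag{5}$$

*Proof.* The process $X$ is a martingale and $\mathcal I$ reproduces affine functions, so $P$ preserves them. The interpolant of $|\cdot-x|^2$ exceeds that function by an amount between $0$ and $h^2/4$. Also $|X_\tau-x|\ge h$, with $|X_\tau-x|\ge1$ if $x$ is a crossing, and $\overline{\Pi(x)}$ lies within distance $\sqrt2$ of $x$. With (2), this proves the claims on $q$.

It follows that $|Z_j-x|^2-\sum_{i<j}q(Z_i)$ is a martingale. Since $q\ge h^2$, we get $\mathbb E_x\zeta<\infty$, so the Neumann series for $\mathcal G$ converges. We also get $\mathcal Gq(x)=\mathbb E_x|Z_\zeta-x|^2$, which gives (4).

Finally $G^{-1}\ge0$, and its row sums on $\Omega_h$ are $\mathcal G\mathbf 1+\mathcal GB\mathbf 1$. The second term lies in $[0,1]$ because $B\mathbf 1\le G^*\mathbf 1$. Since $1\le\|G\|_\infty\le2$, (5) follows. □

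In particular, $q\le2$ and (4) give $\kappa_\infty(G)\ge cm^2$ for every operator in $\mathcal E_K$.

## 3 Main construction

**Definition 3** *A* weight *is a smooth function $W:(0,\infty)\to[1,\infty)$ such that $W=1$ on $[1/4,\infty)$ and*
$$\nu(r):=rW'(r)/W(r)\in[-\alpha,\beta].$$
*In polar coordinates about the nearest crossing, its operator is*
$$\mathcal L_W=\partial_r^2+(1+\nu(r))\Big(\frac1r\partial_r+\frac1{r^2}\partial_\theta^2\Big),\tag{6}$$
*with $A=I$ at the crossings themselves. A* trap *is an interval $[r_0,\rho]\subset[h,1/16]$ on which $\nu=\beta$. Its* depth *is $D=(\rho/r_0)^\beta$, and we put $S=\int_\rho^1\frac{dr}{rW(r)}$.*

The coefficient matrix of $\mathcal L_W$ has eigenvalues $1$ and $1+\nu\in[1/K,K]$, so $\mathcal L_W\in\mathcal E_K$. Where $r\ge1/4$, the operator is the Laplacian. On radial functions it acts as $f\mapsto(rW)^{-1}(rWf')'$.

The radial motion thus behaves as in dimension $2+\nu$. Compared with Brownian motion, it is repelled from the crossing where $\nu>0$ and attracted where $\nu<0$. The conditions $W\ge1$ and $\nu\ge-\alpha$ give
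$$W(r)\le r^{-\alpha}\ \ (r\le1),\qquad D\le W(\rho)\le\rho^{-\alpha},\qquad W\ge D/2\text{ on }[\rho,2\rho],\qquad1\le S\le\log n.\tag{7}$$

We build weights from tents. Let $0=s_0<s_1<\cdots$ be a finite or divergent sequence. Set
$$V(s)=\min\{\alpha(s-s_{j-1}),\ \beta(s_j-s)\}\quad\text{on }[s_{j-1},s_j],$$
and $V=0$ elsewhere. Let $\tilde V$ be the convolution of $V$ with a fixed smooth probability density supported in $[-\log2,\log2]$. Then $W(r)=\exp\tilde V(\log\frac1{8r})$ is a weight. It satisfies $|\tilde V-V|\le C$ and $|\nu^{(i)}(r)|\le C_ir^{-i}$ for all $i$.

The $j$-th tent has height $\gamma(s_j-s_{j-1})$. Let $s_j^*$ be the position of its apex. If $s_j\le\log n$ and $s_j-s_{j-1}$ is large, then
$$[e^{-s_j},\,e^{-s_j^*}/16]\quad\text{is a trap of depth}\quad16^{-\beta}e^{\gamma(s_j-s_{j-1})}.\tag{8}$$

**The extremal operator.** Let $\mathcal L_n$ be the operator given by the single tent on $[0,\log n]$. It equals the Laplacian near the crossings, so its coefficients are $C^\infty$. With $\rho=R/16$, it has the trap $[h,\rho]$, and
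$$D\asymp T,\qquad S\asymp1,\qquad\nu=-\alpha\text{ on }[4\rho,\tfrac1{16}],\qquad W(r)\asymp\min\{(r/h)^\beta,r^{-\alpha}\}\text{ on }[h,1].\tag{9}$$
Outside $[h,1]$ one has $W\asymp1$.

## 4 Analysis of $G$

### 4.1 Bounding the norm of the inverse from above

**Theorem 4** *For every $\mathcal L\in\mathcal E_K$, $\ \|G^{-1}\|_\infty\le Cm^2T$.*

*Proof.* We construct a function $v$ on the knots with
$$-CT\le v\le0,\qquad(I-P)v\ge c-CTq.\tag{10}$$
Summing (10) along the chain and using (4) then gives
$$c\,\mathbb E_x\zeta\le v(x)-\mathbb E_xv(Z_\zeta)+CT\,\mathcal Gq(x)\le Cm^2T,$$
and the theorem follows from (5).

*A radial barrier.* Define $\psi$ by $\psi(R)=0$ and $r\psi'(r)=g(r)$, where
$$g(r)=\frac{(R/r)^\beta-1}{\beta}\quad(r\le R),\qquad g(r)=\frac{1-(r/R)^\alpha}{\alpha}\quad(r\ge R).$$
Then $\psi\le0$, $\psi\in C^2(0,\infty)$, and $\psi$ is concave on $(0,R]$. For $r\le R$ we have $g\ge0$ and $rg'+\beta g=-1$. For $r\ge R$ we have $g\le0$ and $rg'-\alpha g=-1$.

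Let $A_{rr}$ and $A_{\theta\theta}$ be the diagonal entries of $A$ in the polar frame. Since $A_{\theta\theta}/A_{rr}-1\in[-\alpha,\beta]$,
$$\mathcal L\psi=\frac{A_{rr}}{r^2}\Big[rg'+\Big(\frac{A_{\theta\theta}}{A_{rr}}-1\Big)g\Big]\le-\frac1{Kr^2}.$$
Put $\Psi(x)=\eta(4r(x))\psi(r(x))$. On $[1/4,1/2]$, the function $\psi$ and its first two derivatives are $O(T)$ by (3). Hence, away from the crossings,
$$\mathcal L\Psi\le-\frac1{Kr^2}+CT.\tag{11}$$
Let $\varepsilon=1/(12K)$. Set $v=\Psi$ at mid knots and $v=4\psi(\varepsilon h)$ at crossings. By (3), $-CT\le v\le0$.

*Interpolation.* Along an interface, the second derivative of $\Psi$ is negative where $r\le R$. Where $r\ge R$, it is at most $C(r/R)^\alpha r^{-2}\le CR^{-2}$. Therefore
$$\mathcal Iv\le\Psi+C(h/R)^2\tag{12}$$
on $\Gamma\cap\{r\ge h\}$. Since $v\le0$, we also have
$$\mathcal Iv\le2\psi(\varepsilon h)\quad\text{on }\Gamma\cap\{r\le h/2\}.\tag{13}$$
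So the linear function $\mathcal Iv$ is at most the concave function $\psi$ at both ends of $[\varepsilon h,h]$. Thus (12) holds on all of $\Gamma\cap\{r\ge\varepsilon h\}$.

*Mid knots.* Start at a mid knot $x$. Let $\sigma$ be the smaller of $\tau$ and the first time at which $r(X_t)=\varepsilon h$. On $\{\sigma<\tau\}$, Lemma 1 i) shows that $r(X_\tau)\le h/2$ with conditional probability at least $1/2$. By (13), the conditional mean of $\mathcal Iv(X_\tau)$ is then at most $\psi(\varepsilon h)=\Psi(X_\sigma)$. On $\{\sigma=\tau\}$ we use (12). With (1) and (11), this gives
$$Pv(x)\le\mathbb E_x\Psi(X_\sigma)+C(h/R)^2\le v(x)-\frac1K\mathbb E_x\!\int_0^\sigma\!\frac{dt}{r(X_t)^2}+CTq(x)+C(h/R)^2 .$$
The disc of radius $r(x)/2$ about $x$ lies in $\Pi(x)$, and $h/2\le r\le3r(x)/2$ on it. By (2), the expected integral is therefore at least $c$. Since $h/R=n^{-1/(K+1)}$ is small, (10) holds at $x$.

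*Crossings.* Here $(I-P)v\ge v\ge-CT$ and $q\ge1$, so (10) holds after enlarging $C$. □

**Remark 1** Theorem 4 persists if one adds a drift of size at most $\mathrm{Pe}/m$ and a nonpositive zeroth-order term. The constant then depends also on the Péclet number $\mathrm{Pe}$.

To see this, concatenate the trajectories of successive steps. Without drift, their total duration has mean $O(m^2)$ by Lemma 2. So with probability at least $1/2$, both $\zeta\le Cm^2T$ and the duration is at most $Cm^2$. Over that time, the reciprocal of the Girsanov density has mean at most $e^{C\mathrm{Pe}^2}$. By Cauchy-Schwarz, the same event has probability at least $\frac14e^{-C\mathrm{Pe}^2}$ with drift, from every starting knot. The Markov property then bounds $\mathbb E_x\zeta$. The zeroth-order term only decreases the entries of $P$.

### 4.2 The effect of a trap

The next lemma is a converse to (10). It says that the mean square displacement of the chain grows, on average, by only $O(S/D)$ per step.

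**Lemma 5** *There is $D_0=D_0(K)$ with the following property. Let $\mathcal L=\mathcal L_W$, where $W$ has a trap $[r_0,\rho]$ of depth $D\ge D_0$. Let $J$ be the set of knots with $r\le25K\rho$. Then there is a function $\chi\ge0$ on the knots such that*
$$q\le(I-P)\chi+\frac{CS}{D}\,P\mathbf 1_J,\tag{14}$$
$$\chi(x)\le C\int_\rho^{r(x)}\frac{ds}{sW(s)}\qquad\text{whenever }r(x)\ge\rho.\tag{15}$$

*Proof.* For a mid knot $x$, let $\vartheta(x)=\mathbb P_x[\min_{t\le\tau}r(X_t)\le4\rho]$. Lemma 1 gives
$$\rho^{-2}\,\mathbb E_x\int_0^\tau\mathbf 1_{\{r(X_t)\le4\rho\}}dt\le C\vartheta(x),\qquad\vartheta(x)\le2P\mathbf 1_J(x).\tag{16}$$
For the second bound, a trajectory within $4\rho$ of a crossing exits within $24K\rho$ of it with probability at least $1/2$, and $\mathcal I\mathbf 1_J=1$ there. We now construct one function for each escape route.

*Step 1: escape outwards.* For $0\le r\le1$ let
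$$f(r)=\int_0^r\frac{1-\eta(s/\rho)}{sW(s)}\Big(\int_s^1tW(t)\,dt\Big)ds,\qquad F(x)=f(r(x)).$$
By (7), the inner integral lies in $[0,1]$. So $f$ is nondecreasing and vanishes on $[0,\rho]$, and $f(r)\le\int_\rho^rds/(sW)\le S$ for $r\ge\rho$. Differentiating, and using (7) together with $D\rho^2\le1$, we get
$$(rW)^{-1}(rWf')'\le-1+CD^{-1}\rho^{-2}\mathbf 1_{\{r\le2\rho\}} .$$
Near a point with several nearest crossings $o$, the operator is the Laplacian and $F=\min_of(|x-o|)$. So (1) applies to $F$.

For $r\ge2\rho$ we have $f''=-1-(1+\nu)f'/r<0$. For $r\le2\rho$ we have $|f''|\le CD^{-1}\rho^{-2}$. The kink of $F$ at the midpoint of an interface is concave. Since $h\le\rho$, it follows that $\mathcal IF\le F+CD^{-1}\mathbf 1_{\{r\le4\rho\}}$ on $\Gamma$. Hence (1), (16) and Lemma 2 give
$$(I-P)F\ge cq-CD^{-1}\vartheta\quad\text{at mid knots}.\tag{17}$$
At crossings, $(I-P)F\ge-S$ because $0\le F\le S$.

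*Step 2: escape inwards.* Write $y=r_0/r$. The natural barrier $y^\beta$ is convex in $r$, so interpolation increases it. We compensate with a lower-order term. Let
$$\phi=y^\beta(1-y),\qquad\phi_\delta=\phi-\delta y^{\beta+1}.$$
On $[r_0,\rho]$ we have $\mathcal L\phi=-(\beta+1)y^{\beta+1}r^{-2}$. Let $\sigma_x$ be the exit time from the disc of radius $r(x)/2$ about $x$. By (1) and (2), we can fix $\delta=\delta(K)\in(0,1]$ such that
$$\mathbb E_x\phi(X_{\sigma_x})\le\phi_\delta(x)\qquad\text{if }2r_0\le r(x)\le\rho/4.\tag{18}$$
For $2r_0\le r\le\rho$, the interpolation error of $\phi_\delta$ is at most $Ch^2r^{-2}y^\beta\le Cy^{\beta+2}$, because $h\le r_0$. So we can fix $\Theta=\Theta(K)\ge8$ such that
$$\mathcal I\phi_\delta\le\phi\qquad\text{on }\Gamma\cap\{\Theta r_0\le r\le\rho\}.\tag{19}$$

Let $D_0=(16\Theta)^\beta$, so that $4\Theta r_0\le\rho/4$. Let $\lambda=\frac12(4\Theta)^{-\beta}$, so that $\phi\ge\phi_\delta>\lambda$ on $[\Theta r_0,4\Theta r_0]$. Define $U$ on the plane by
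$$U=\lambda\quad(r\le\Theta r_0),\qquad U=\min\{\lambda,\ \eta(2r/\rho)\phi\}\quad(r\ge\Theta r_0).$$
Define $u$ on the knots in the same way, with $\phi_\delta$ in place of $\phi$. Both functions take values in $[0,\lambda]$. They equal $\lambda$ for $r\le4\Theta r_0$, are at most $C/D$ for $r\ge\rho/4$, and vanish for $r\ge\rho$.

We claim that $\mathcal Iu\le U+CD^{-1}\mathbf 1_{\{r\le4\rho\}}$ on $\Gamma$.

- For $r\le4\Theta r_0$, this holds because $U=\lambda$.
- For $4\Theta r_0\le r\le\rho/2-h$, (19) gives $\mathcal Iu\le\min\{\lambda,\mathcal I\phi_\delta\}\le U$.
- For larger $r$, both neighbouring knots have $r\ge\rho/4$. So $\mathcal Iu\le C/D$, and $\mathcal Iu=0$ once $r\ge2\rho$.

Also $\mathcal L[\eta(2r/\rho)\phi]\le CD^{-1}\rho^{-2}\mathbf 1_{\{r\le\rho\}}$ for $r\ge\Theta r_0$. By (1) and (16), every mid knot $x$ and every stopping time $\sigma\le\tau$ satisfy
$$Pu(x)\le\mathbb E_xU(X_\sigma)+CD^{-1}\vartheta(x).$$
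We deduce that
$$(I-P)u\ge-CD^{-1}\vartheta\quad\text{at mid knots}.\tag{20}$$
Indeed, if $u(x)=\lambda$, then $Pu(x)\le u(x)$. If $u(x)<\lambda$ and $r(x)\le\rho/4$, take $\sigma=\sigma_x$. Then $U\le\phi$ on the disc and $u(x)=\phi_\delta(x)$, so (18) applies. If $r(x)>\rho/4$, take $\sigma=0$. Then $U(x)\le CD^{-1}\vartheta(x)$, since $\vartheta(x)=1$ wherever $U(x)\ne0$.

A trajectory started at a crossing must pass through the circle of radius $1/2$ about it. From there it is a Brownian motion for as long as $r>1/4$. So it exits the patch in $\{r>1/4\}$, where $\mathcal Iu=0$, with probability at least an absolute constant. Hence $(I-P)u\ge c$ at crossings.

*Step 3.* Put $\chi=C_1F+C_2Su$. First choose $C_1$ so that $C_1c\ge1$ in (17). Then choose $C_2$ so that $(I-P)\chi\ge2\ge q$ at crossings, which is possible since $S\ge1$. At mid knots, (14) follows from (16), (17) and (20). Finally, (15) holds because $u=0$ for $r\ge\rho$. □

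### 4.3 Bounding the norm of the inverse from below

**Theorem 6** *Under the hypotheses of Lemma 5, let $1\le d\le(m-1)^2$. There is a $d$-dimensional subspace of $\mathbb R^N$ on which*
$$\|Gv\|_\infty\le\frac{CSd}{m^2D}\,\|v\|_\infty .$$
*In particular, $\|G^{-1}\|_\infty\ge cm^2D/S$.*

*Proof.* Let $\ell=\lfloor m/(\lceil\sqrt d\rceil+1)\rfloor$, so that $\ell\ge1$ and $\ell\asymp m/\sqrt d$. Choose distinct crossings $o_1,\dots,o_d$ in $\ell\{1,\dots,\lceil\sqrt d\rceil\}^2$. Choose knots $z_j$ with $\rho\le|z_j-o_j|\le2\rho$. By (7) and (15), $\chi(z_j)\le C/D$.

For $\xi\in\mathbb R^d$ let
$$w(x)=\sum_j\xi_j\,\eta(8|x-o_j|/\ell).$$
The summands have disjoint supports in $\Omega$, and $w(z_j)=\xi_j$. Since $P$ preserves affine functions, Taylor's formula gives $|G^*w|\le C\ell^{-2}\|\xi\|_\infty\,q$.

We now smooth $w$ with the resolvent $\mathcal G_\varepsilon=(\varepsilon I+G^*)^{-1}$, where $0<\varepsilon\le1$. This matrix is nonnegative, and $\varepsilon\mathcal G_\varepsilon\mathbf 1\le\mathbf 1$. As $\chi\ge0$, we have $(I-P)\chi\le G^*\chi$ on $\Omega_h$ and $\mathcal G_\varepsilon G^*\chi\le\chi$. So (14) gives
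$$\mathcal G_\varepsilon q\le\chi+\frac{CS}{D\varepsilon}.$$
Let $v=\varepsilon\mathcal G_\varepsilon w=w-\mathcal G_\varepsilon G^*w$. Then, for some $C_3=C_3(K)$,
$$|v(z_j)-\xi_j|\le\frac{C_3S}{D\varepsilon\ell^2}\|\xi\|_\infty .$$
Take $\varepsilon=2C_3S/(D\ell^2)$. If this exceeds $1$, the theorem follows from $\|G\|_\infty\le2$. Otherwise $\frac12\|\xi\|_\infty\le\|v\|_\infty\le\|\xi\|_\infty$, so the linear map $\xi\mapsto v$ is injective. Moreover,
$$\|G^*v\|_\infty=\varepsilon\|w-v\|_\infty\le4\varepsilon\|v\|_\infty .$$
It remains to extend $v$ by zero to the boundary knots. □

### 4.4 The condition number of $G$

**Theorem 7** *Let $K>1$, $m\ge2$ and $n\ge n_0(K)$. Then*
$$c\,m^2n^{\frac{K-1}{K+1}}\ \le\ \sup_{\mathcal L\in\mathcal E_K}\kappa_\infty(G)\ \le\ C\,m^2n^{\frac{K-1}{K+1}} .$$
*The lower bound holds for the smooth operator $\mathcal L_n$.*

*Proof.* Combine Theorems 4 and 6 with (5) and (9). □

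Nesting the traps removes the dependence of the operator on the mesh.

**Corollary 8** *There are operators $\mathcal L',\mathcal L''\in\mathcal E_K$, independent of $m$ and $n$ and smooth away from the crossings, with the following properties for every $m\ge2$.*

*i) For $\mathcal L'$, $\ \kappa_\infty(G)\ge m^2n^{\gamma-o(1)}$ along a sequence $n\to\infty$.*

*ii) For $\mathcal L''$, $\ \kappa_\infty(G)\ge cm^2n^{\gamma/4}/\log n$ for all $n\ge n_0(K)$.*

*Proof.* Apply Theorem 6 with (8) and $S\le\log n$. For i), take $s_j=j!$ for $j\ge1$, and $n=\lceil e^{s_j}\rceil$. For ii), take $s_j=2^j$ for $j\ge1$. If $2^j\le\log n<2^{j+1}$, then $s_j-s_{j-1}\ge\frac14\log n$. □

**Rates in the three scenarios of [3].**

i) *$m$ grows, $n$ fixed.* Every operator in $\mathcal E_K$ has $\kappa_\infty(G)$ of exact order $N$.

ii) *$n$ grows, $m$ fixed.* The worst case has exact order $N^\gamma$. Since $\gamma\to1$ as $K\to\infty$, Corollary 8 rules out any exponent below $1$ valid for all uniformly elliptic operators.

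iii) *$m$ grows, $mn$ fixed.* Here $N$ is proportional to $m$, while the worst case is proportional to $m^{2-\gamma}$ as long as $n\ge n_0(K)$. It grows superlinearly in $N$, yet stays below $CN$. The same qualitative behaviour is reported for the Laplacian in [3, Section 6].

We turn to the spectral norm.

**Theorem 9** *For $\mathcal L=\mathcal L_n$, one has $\kappa_2(G)\ge cm^2n^{2\gamma}$. Hence $\kappa_2(G)\ge cn^\gamma\kappa_\infty(G)$.*

*Proof.* Apply $\mathcal G$ to (14). Since $\mathcal GP\mathbf 1_J(x)=\mathbb E_x\sum_{j=1}^\zeta\mathbf 1_J(Z_j)\le\mathcal G\mathbf 1_J(x)+1$, we obtain
$$\mathcal Gq\le\chi+CT^{-1}(\mathcal G\mathbf 1_J+1).$$
By (9) and (15), $\chi\le Cr^\alpha$ where $r\ge\rho$. Fix $c_1\in(0,1/6]$, depending only on $K$, such that $\chi\le1/8$ where $\rho\le r\le c_1$.

At least $cm^2n$ knots of $\Omega_h$ satisfy both $\rho\le r\le c_1$ and $\operatorname{dist}(x,\partial\Omega)\ge m/4$. At these knots, (4) gives $\mathcal Gq-\chi\ge m^2/32$, so $\mathcal G\mathbf 1_J\ge cm^2T$. As $\#(J\cap\Omega)\le Cm^2n\rho$,
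$$\|G^{-1}\|_2\ge\|\mathcal G\|_2\ge cm^2T\rho^{-1/2}.\tag{21}$$

Next, put the origin at an interior crossing. On the half-annulus $4\rho<r<1/16$, $|\theta|<\pi/2$, we have $1+\nu=1/K$. There the function
$$(r^{-1/K}-16^{1+1/K}r)\cos\theta$$
is annihilated by $\mathcal L_n$. It is at most $\rho^{-1/K}$ on the inner arc and vanishes on the rest of the boundary. At the knots with $\theta=0$ and $1/64\le r\le1/32$, it is at least $c$.

From each of these knots, of which there are at least $cn$, the trajectory therefore reaches the inner arc before $\tau$ with probability at least $c\rho^{1/K}$. Let $J_0$ be the set of knots within $25K\rho$ of the origin. As in (16), $-G\mathbf 1_{J_0}=P\mathbf 1_{J_0}\ge c\rho^{1/K}$ at those knots. Since $\#J_0\le Cn\rho$,
$$\|G\|_2\ge c\rho^{1/K-1/2}.\tag{22}$$
The product of (21) and (22) is $cm^2T\rho^{-\alpha}\asymp m^2T^2$. The last assertion follows from Theorem 7. □

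**Remark 2** For fixed $m$, Lemma 11 ii) of [3] turns $\kappa_\infty=O(N)$ into $\kappa_2=O(N^2)$. Theorem 9 shows that, as a bound over $\mathcal E_K$, this exponent also cannot be lowered independently of $K$. It shows too that the similarity of $\kappa_2$ and $\kappa_\infty$ observed in [3] does not follow from the M-matrix structure.

## 5 Limits of the Neumann-Arnoldi preconditioner

Since $G$ is a diagonally dominant M-matrix, no diagonal shift is needed, and the Neumann preconditioner of [3, (44)] is $M_t=\sum_{j=0}^t(I-G)^j$. It satisfies $\|M_t\|_\infty\le t+1$. The Neumann-Arnoldi preconditioner [3, (55)] adds a matrix of low rank. The following bound holds for any choice of that matrix.

**Theorem 10** *Let $\mathcal L=\mathcal L_n$ and $M=M_t+E$, where $\operatorname{rank}E\le k<(m-1)^2$. Then $MG$ is singular, or*
$$\|(MG)^{-1}\|_\infty\ge\frac{c\,m^2n^\gamma}{(t+1)(k+1)} .$$
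*In particular, $\|I-MG\|_\infty\le1/2$ requires $(t+1)(k+1)\ge cm^2n^\gamma$. Conversely, $\|I-M_tG\|_\infty\le1/2$ for every $\mathcal L\in\mathcal E_K$ once $t\ge Cm^2n^\gamma$.*

*Proof.* The subspace of Theorem 6 with $d=k+1$ contains some $v\ne0$ with $EGv=0$. For this vector,
$$\|MGv\|_\infty\le(t+1)\|Gv\|_\infty\le\frac{C(t+1)(k+1)}{m^2T}\|v\|_\infty .$$
This proves the first claim. The second follows because $\|I-MG\|_\infty\le1/2$ implies $\|(MG)^{-1}\|_\infty\le2$.

For the converse, $\|I-M_tG\|_\infty=\|(I-G)^{t+1}\|_\infty\le\max_x\mathbb P_x[\zeta>t]$. Now apply Markov's inequality and Theorem 4. □

Thus, for $\mathcal L_n$, a correction of rank smaller than the number of interior crossings leaves the required degree at least $cn^\gamma$. This is a statement about approximate inverses in the max norm. It does not bound GMRES iteration counts.

## 6 Sinc interpolation

Heuristic (H) of [3] takes the cardinal functions to be translates of $\operatorname{sinc}(z/h)$, where $\operatorname{sinc}z=\sin(\pi z)/(\pi z)$. We show that the exponent $\gamma$ in the lower bound survives this choice, with no assumption on the signs of the matrix entries.

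For each patch, give every side not on $\partial\Omega$ a *stencil*. This is a run of consecutive knots of $\overline\Omega$ on the line through that side, containing all the knots of the side. Any elongation is allowed. For $x\in\Omega_h$, set
$$(G^{\rm s}v)(x)=v(x)-\mathbb E_x\Big[\mathbf 1_{\{X_\tau\notin\partial\Omega\}}\sum_yv(y)\operatorname{sinc}\big(|X_\tau-y|/h\big)\Big],$$
where $y$ runs over the stencil of the exit side. The boundary rows are those of the identity.

**Theorem 11** *For $\mathcal L=\mathcal L_n$ and any choice of stencils, $G^{\rm s}$ is singular or $\kappa_\infty(G^{\rm s})\ge cn^\gamma/\log N$.*

*Proof.* We construct an approximate left null vector from the equilibrium measure of the trap. Put the origin at an interior crossing, and let
$$\omega(r)=\eta(8r)\,(1-\eta(r/h)),\qquad p(r)=\frac{\omega(r)(1+\nu(r))W(r)}{r},\qquad w(x)=h\,p(|x|).$$
The vector $w\ge0$ is supported on the four interfaces leaving the origin, at distances in $[h,1/4]$. By (9),
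$$\sum_xw(x)\ge cT,\qquad\sum_x|x|\,w(x)\le C.\tag{23}$$
Fix an integer $l>\beta+1$. The derivative bounds on $\nu$ and (9) give
$$|p^{(i)}(r)|\le CW(r)r^{-1-i}\quad(i\le l+1),\qquad\int_h^{1/4}(h/r)^lW(r)\frac{dr}r\le C.\tag{24}$$
We shall prove that
$$|w^\top G^{\rm s}v|\le C\log N\qquad\text{whenever }\|v\|_\infty\le1.\tag{25}$$
If $G^{\rm s}$ is invertible, take $v$ proportional to $(G^{\rm s})^{-1}\mathbf 1$. Then (23), (25) and $\|G^{\rm s}\|_\infty\ge1$ give the theorem.

*Step 1: stationarity.* Let $\mathcal L^0$ be the operator (6) on the whole plane, with polar coordinates centred at the origin. In the variable $s=\log r$,
$$\frac{r^2}{1+\nu}\mathcal L^0=\frac1{(1+\nu)W}\partial_s(W\partial_s)+\partial_\theta^2 .$$
After a time change, $s$ and $\theta$ are therefore independent diffusions. The first has bounded coefficients and is symmetric with respect to $d\mu=(1+\nu)W\,ds$.

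Start at $\theta=0$ and stop at $|\theta|=\pi/2$. The stopping time is independent of the $s$-process and has a finite second moment. The final sign of $\theta$ is an independent fair coin. So the kernel $Q(s,ds')$ of the final value of $s$ is $\mu$-symmetric, and $\int|s'-s|^2Q(s,ds')\le C$.

Regard $\omega$ as a function of $s$. For bounded $g$, symmetry gives
$$\Big|\int\omega\,(Qg-g)\,d\mu\Big|\le\|g\|_\infty\iint|\omega(s')-\omega(s)|\,Q(s,ds')\,\mu(ds)\le C\|g\|_\infty .\tag{26}$$
To see the last inequality, note that the integrand vanishes when both $s$ and $s'$ lie in $[\log2h,\log\frac18]$. By symmetry, at the cost of a factor $2$ we may take $s$ outside this interval. There $d\mu\le C\,ds$. The inner integral is at most $\min\{1,C\operatorname{dist}(s,\operatorname{supp}\omega)^{-2}\}$, whose integral over that set is bounded.

*Step 2: quadrature in the starting point.* Let $\|v\|_\infty\le1$. Since $|\operatorname{sinc}z|\le\min\{1,1/|z|\}$, every stencil interpolant of $v$ is bounded by $\Lambda=C\log N$ on its whole line.

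Consider the mid knots $x=(r,0)$ with $0<r<1$. They share a patch. Let $\varphi(z)$ be the interpolant for the side of this patch through the origin, viewed as a function on the vertical axis. Let $Y(x)$ be the mean of $\varphi$ at the exit of the $\mathcal L^0$-diffusion from $\{x_1>0\}$. The operators agree in $\{|x|\le1/2\}$, and so do the patch and the half-plane. Lemma 1 i) therefore gives
$$|(v-G^{\rm s}v)(x)-Y(x)|\le C\Lambda|x|.$$

The function $Y$ solves $\mathcal L^0Y=0$ in the half-plane, and $|Y|\le\Lambda$. After rescaling the disc of radius $r/2$ about $(r,0)$ to unit size, the coefficients have uniformly bounded derivatives. Interior Schauder estimates [10, Chapter 6] give $|\partial_r^iY(r,0)|\le C\Lambda r^{-i}$ for $i\le l$.

By Poisson summation (see, e.g., [14]), the trapezoidal rule for a smooth compactly supported function $F$ has error at most $Ch^l\|F^{(l)}\|_{L^1}$. Apply this to $F=pY$ and use (23) and (24). Then apply (26) to the even part of $\varphi$, noting that $p\,dr=\omega\,d\mu$. We obtain
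$$\sum_{x=(r,0),\,r>0}w(x)(v-G^{\rm s}v)(x)=\int_0^\infty p(r)Y(r,0)\,dr+O(\Lambda)=\frac12\int_{\mathbb R}p(|z|)\varphi(z)\,dz+O(\Lambda).\tag{27}$$

*Step 3: quadrature in the exit point.* Let $\Phi$ be a Schwartz function whose Fourier transform equals $1$ near $0$ and is supported in $(-\pi,\pi)$. Split $p(|z|)=p_1+p_2$, where $p_1$ is the convolution of $p(|\cdot|)$ with $h^{-1}\Phi(\cdot/h)$. Since $p_1$ is band-limited,
$$\int p_1(z)\operatorname{sinc}\big((z-jh)/h\big)\,dz=h\,p_1(jh).$$
All moments of $\Phi$ of positive order vanish. So Taylor's formula and (24) give $\|p_2\|_{L^1}+h\|p_2'\|_{L^1}\le C$, and hence $h\sum_j|p_2(jh)|\le C$. The stencil contains every knot of the vertical axis at which $w\ne0$. Therefore
$$\int_{\mathbb R}p(|z|)\varphi(z)\,dz=\sum_{y=(0,jh)}w(y)v(y)+O(\Lambda).$$

Insert this into (27), and add the analogous identities for the other three interfaces. Each axis occurs twice with weight $1/2$, so $w^\top(v-G^{\rm s}v)=w^\top v+O(\Lambda)$. This is (25). □

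## 7 Conclusions

For noise-free, piecewise linear PDDSparse on a square with Dirichlet conditions, the worst max-norm condition number over $\mathcal E_K$ has order $m^2n^{(K-1)/(K+1)}$. The linear bound of [3] can thus be improved by a power of $n$ for each ellipticity ratio, and its exponent is the best one valid for all ratios. The same operators separate $\kappa_2$ from $\kappa_\infty$ and limit the Neumann-Arnoldi preconditioner.

The examples use coefficients that vary on small scales near the crossings. We do not claim polynomial growth in $n$ for a fixed operator that is smooth everywhere. For sinc interpolation we have proved only a lower bound, without the factor $m^2$. A matching upper bound in that case, and the exact worst-case exponent of $\kappa_2$ for a given $K$, remain open.
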